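# A Rank-One Approach to the Uniqueness of the CONFAC Decomposition of Generating Function Derivatives

Claude

*Autonomous unpublished manuscript*

***Abstract*— De Almeida, Luciani, Stegeman and Comon showed that the second-order derivatives of the cumulant generating function of a complex mixture obey a constrained factor (CONFAC) decomposition. Their uniqueness theorem states that, for one source and factor matrices of full column rank, the mixing vector is determined up to a complex scalar. We prove this theorem from a single identity: a fixed linear combination of the data slices and their transposes is a rank-one matrix whose column space is spanned by the mixing vector. No auxiliary lemma or outside result is used. For several sources and a derivative factor of full column rank, the same method justifies their uniqueness checking procedure with one of its three steps removed. Under that rank assumption it also gives uniqueness for almost every mixing matrix of size 3×4, 3×5 or 4×6, the three cases that they simulated without a proof.**

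***Index Terms*— Blind identification, complex sources, CONFAC decomposition, essential uniqueness.**

## I. Introduction

The mixing matrix of a linear mixture of independent sources can be estimated from derivatives of the second characteristic function, or of the cumulant generating function (CGF), of the observations. This idea is due to Yeredor [1]. It was applied to underdetermined mixtures in [2] and to complex sources in [3]. De Almeida, Luciani, Stegeman and Comon [4] expressed the complex case as a CONFAC decomposition of three real tensors and asked when these tensors determine the mixing matrix.

Their answer rests on a theorem for one source [4, Theorem 1], to which a numerical checking procedure reduces the case of several sources. The only earlier proof of this theorem known to us is that of [4, Appendix I]. It establishes a rank lemma for Khatri-Rao products and invokes two results of [5] to reduce to tensors of size $2\times2\times3$. It then writes out nine matrix equations, extracts 21 quadratic equations from them, and solves these by cases.

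Another line of work keeps the derivatives in complex form. The conversion of a real Hessian into Hermitian and complex symmetric blocks is a standard part of Wirtinger calculus [6], [7]. Closest to our viewpoint, Gu, Zhang, Wang and Zhu [8] identify underdetermined mixtures by decomposing a tensor of Hessians of a generating function adapted to complex variables. For families of matrices $\mathbf H\mathbf D_r\mathbf H^H$ with $\mathbf D_r$ diagonal, uniqueness is studied in [9], [10]. Neither the conversion nor this matrix model is ours. Our observation is that the conversion, applied to the tensors of [4], makes their uniqueness theorem immediate.

*Contributions:*

- We prove [4, Theorem 1] in a few lines, directly from the model. The rank hypotheses can in fact be weakened to the requirement that both factor matrices be nonzero.
- For several sources and a derivative factor of full column rank, we derive the other sufficient conditions of [4] by the same method. The second step of the checking procedure turns out to be unnecessary.
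- Under the same rank assumption, we prove uniqueness for almost every mixing matrix of the three sizes left open in [4, Section VII].

Section II recalls the model. Section III contains the complete proof of the theorem. Section IV, on which that proof does not depend, treats several sources, and Section V concludes.

*Notations:* The superscripts $T$, $*$ and $H$ denote transpose, conjugate and conjugate transpose. We write $\otimes$ for the Kronecker product and $\mathbb C\mathbf h$ for the set of complex multiples of $\mathbf h$. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

Consider $N$ sensors and $K$ sources, with mixing matrix $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]\in\mathbb C^{N\times K}$. Write $\mathbf h_k=\mathbf a_k+i\mathbf b_k$ with $\mathbf a_k,\mathbf b_k$ real, and put
$$\mathbf A_k=[\mathbf a_k,\mathbf b_k],\qquad \mathbf A=[\mathbf A_1,\dots,\mathbf A_K]\in\mathbb R^{N\times2K}.$$

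The CGF of the observations is a function of $(\mathbf u,\mathbf v)\in\mathbb R^{2N}$. Its derivatives $\partial^2/\partial u_p\partial u_q$, $\partial^2/\partial v_p\partial v_q$ and $\partial^2/\partial u_p\partial v_q$ are evaluated at $R$ points, and their values at the origin are subtracted to remove Gaussian noise. This gives real $N\times N$ slices $\mathbf Y_{1,r},\mathbf Y_{2,r},\mathbf Y_{3,r}$ for $r=1,\dots,R$.

For $\mathbf h=\mathbf a+i\mathbf b$ and $\mathbf g=(g_1,g_2,g_3)\in\mathbb R^3$, define
$$\mathbf P_1(\mathbf h,\mathbf g)=g_1\mathbf a\mathbf a^T-g_2(\mathbf a\mathbf b^T+\mathbf b\mathbf a^T)+g_3\mathbf b\mathbf b^T,\tag{1}$$
$$\mathbf P_2(\mathbf h,\mathbf g)=g_1\mathbf b\mathbf b^T+g_2(\mathbf a\mathbf b^T+\mathbf b\mathbf a^T)+g_3\mathbf a\mathbf a^T,\tag{2}$$
$$\mathbf P_3(\mathbf h,\mathbf g)=g_1\mathbf a\mathbf b^T+g_2(\mathbf a\mathbf a^T-\mathbf b\mathbf b^T)-g_3\mathbf b\mathbf a^T.\tag{3}$$
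Written slice by slice, the CONFAC decomposition [4, Eq. (36); see also Eqs. (65)–(67)] is
$$\mathbf Y_{s,r}=\sum_{k=1}^K\mathbf P_s(\mathbf h_k,\mathbf g_{rk}),\qquad s=1,2,3,\quad r=1,\dots,R,\tag{4}$$
where the triples $\mathbf g_{r1},\dots,\mathbf g_{rK}$ form row $r$ of the *derivative factor* $\mathbf G\in\mathbb R^{R\times3K}$. Only the algebraic model (4) is used below.

## III. Uniqueness Study for One Source

Let $(\mathbf A,\mathbf G)$ satisfy (4). An *alternative* is any real pair $(\widehat{\mathbf A},\widehat{\mathbf G})$ of the same sizes that produces the same slices. No rank condition is imposed on it. Hats mark all quantities belonging to an alternative.

*Definition 1 ([4]):* The matrix $\mathbf A$ is *essentially unique* if every alternative satisfies
$$\widehat{\mathbf A}_k=\mathbf A_{\pi(k)}\begin{bmatrix}\alpha_k&\beta_k\\-\beta_k&\alpha_k\end{bmatrix},\qquad\text{that is,}\qquad \widehat{\mathbf h}_k=(\alpha_k+i\beta_k)\,\mathbf h_{\pi(k)},\tag{5}$$
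for $k=1,\dots,K$, with a permutation $\pi$ and real pairs $(\alpha_k,\beta_k)\neq(0,0)$.

**Theorem 1** ([4, Theorem 1]): *If $K=1$, $\operatorname{rank}(\mathbf A)=2$ and $\operatorname{rank}(\mathbf G)=3$, then $\mathbf A$ is essentially unique.*

*Proof:* Let $\mathbf h=\mathbf a+i\mathbf b$ be the mixing vector and $(g_1,g_2,g_3)$ the $r$-th row of $\mathbf G$. By (1)–(3),
$$\mathbf Y_{1,r}+\mathbf Y_{2,r}=(g_1+g_3)(\mathbf a\mathbf a^T+\mathbf b\mathbf b^T),\qquad \mathbf Y_{3,r}^T-\mathbf Y_{3,r}=(g_1+g_3)(\mathbf b\mathbf a^T-\mathbf a\mathbf b^T).$$
The matrices in parentheses are the real and imaginary parts of $\mathbf h\mathbf h^H$, so
$$\mathbf M_r\stackrel{\rm def}{=}\mathbf Y_{1,r}+\mathbf Y_{2,r}+i\,(\mathbf Y_{3,r}^T-\mathbf Y_{3,r})=(g_1+g_3)\,\mathbf h\mathbf h^H.\tag{6}$$
By the rank hypotheses, $\mathbf h\ne\mathbf 0$ and we can choose $r$ with $g_1+g_3\neq0$. Then $\mathbf M_r$ is nonzero and its column space is $\mathbb C\mathbf h$. Applied to an alternative, (6) expresses the same nonzero matrix as a multiple of $\widehat{\mathbf h}\widehat{\mathbf h}^H$. Hence $\mathbb C\widehat{\mathbf h}=\mathbb C\mathbf h$, which is (5). □

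*Remark 1:* It is enough to assume $\mathbf A\neq\mathbf 0$ and $\mathbf G\ne\mathbf 0$. Write $\mathbf h\mathbf h^T=\mathbf U+i\mathbf V$, where $\mathbf U=\mathbf a\mathbf a^T-\mathbf b\mathbf b^T$ and $\mathbf V=\mathbf a\mathbf b^T+\mathbf b\mathbf a^T$. By (1)–(3),
$$\mathbf Y_{1,r}-\mathbf Y_{2,r}=(g_1-g_3)\mathbf U-2g_2\mathbf V,\qquad \mathbf Y_{3,r}^T+\mathbf Y_{3,r}=(g_1-g_3)\mathbf V+2g_2\mathbf U,$$
and therefore
$$\mathbf S_r\stackrel{\rm def}{=}\mathbf Y_{1,r}-\mathbf Y_{2,r}+i\,(\mathbf Y_{3,r}^T+\mathbf Y_{3,r})=(g_1-g_3+2ig_2)\,\mathbf h\mathbf h^T.\tag{7}$$
The coefficients
$$c(\mathbf g)=g_1+g_3,\qquad d(\mathbf g)=g_1-g_3+2ig_2\tag{8}$$
define a real-linear bijection $\mathbb R^3\to\mathbb R\times\mathbb C$. For a nonzero row of $\mathbf G$, at least one of $\mathbf M_r$ and $\mathbf S_r$ is therefore nonzero. Its column space equals both $\mathbb C\mathbf h$ and $\mathbb C\widehat{\mathbf h}$.

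*Remark 2:* With $\mathbf w=\mathbf u+i\mathbf v$, the combinations (6) and (7) correspond to the Wirtinger derivatives $4\,\partial^2/\partial w_p^*\partial w_q$ and $4\,\partial^2/\partial w_p^*\partial w_q^*$ [6], [7]. This explains their choice, although the proof does not need it.

## IV. Uniqueness Study for Several Sources

### A. A sufficient condition

For any $K$, define $\mathbf M_r$ and $\mathbf S_r$ from the slices as in (6) and (7). Summing those identities over the sources gives
$$\mathbf M_r=\sum_{k}c(\mathbf g_{rk})\,\mathbf h_k\mathbf h_k^H,\qquad \mathbf S_r=\sum_kd(\mathbf g_{rk})\,\mathbf h_k\mathbf h_k^T.\tag{9}$$
Let $\mathcal M$ be the real span of the matrices $\mathbf h_k\mathbf h_k^H$, and $\mathcal S$ the complex span of the matrices $\mathbf h_k\mathbf h_k^T$. We look for rank-one matrices in these spans, as is usual for tensor decompositions with a factor of full column rank [11].

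**Theorem 2:** *Suppose that $\operatorname{rank}(\mathbf G)=3K$ and that the following conditions hold.*

- **U1.** *The matrices $\mathbf h_k\mathbf h_k^H$ are linearly independent over $\mathbb R$, and the matrices $\mathbf h_k\mathbf h_k^T$ are linearly independent over $\mathbb C$.*
- **U2.** *Every nonzero $\mathbf f\in\mathbb C^N$ with $\mathbf f\mathbf f^H\in\mathcal M$ and $\mathbf f\mathbf f^T\in\mathcal S$ is a multiple of a column of $\mathbf H$.*

*Then $\mathbf A$ is essentially unique.*

*Proof:* The $R\times K$ coefficient matrices in (9) are $\mathbf G(\mathbf I_K\otimes[1,0,1]^T)$ and $\mathbf G(\mathbf I_K\otimes[1,2i,-1]^T)$. Both have rank $K$, so the $\mathbf M_r$ span $\mathcal M$ and the $\mathbf S_r$ span $\mathcal S$. For an alternative, (9) then gives $\mathcal M\subseteq\widehat{\mathcal M}$ and $\mathcal S\subseteq\widehat{\mathcal S}$.

By U1 the smaller spaces have dimension $K$, while the larger ones have $K$ generators. Both inclusions are thus equalities, and the matrices $\widehat{\mathbf h}_k\widehat{\mathbf h}_k^H$ are independent. In particular, the $\widehat{\mathbf h}_k$ are nonzero and pairwise noncollinear. By U2 each is a multiple of a column of $\mathbf H$, and (5) follows. □

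### B. The uniqueness checking procedure

For $\mathbf l=(\mathbf l_1,\dots,\mathbf l_K)\in(\mathbb R^3)^K$, put $\mathbf X_s(\mathbf l)=\sum_k\mathbf P_s(\mathbf h_k,\mathbf l_k)$. Identifying the vector $\mathbf x\otimes\mathbf y$ with the matrix $\mathbf x\mathbf y^T$, the first and third steps of the procedure in [4, Section V] verify the following conditions.

- *Step 1.* The matrix $\mathbf G$ has rank $3K$, and the map $\mathbf l\mapsto(\mathbf X_1,\mathbf X_2,\mathbf X_3)$ is injective.
- *Step 3.* If all $2\times2$ minors of $[\mathbf X_1\ \ \mathbf X_3]$ and of $\begin{bmatrix}\mathbf X_2\\ \mathbf X_3\end{bmatrix}$ vanish, then at most one triple $\mathbf l_k$ is nonzero.

Step 2 examines the null space of a $5N^2\times9K$ matrix. It can be omitted.

**Corollary 1:** *If the conditions of Steps 1 and 3 hold, then $\mathbf A$ is essentially unique.*

*Proof:* Applying the combinations (6) and (7) to $(\mathbf X_1,\mathbf X_2,\mathbf X_3)$ gives
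$$\mathbf M=\sum_kc(\mathbf l_k)\mathbf h_k\mathbf h_k^H,\qquad \mathbf S=\sum_kd(\mathbf l_k)\mathbf h_k\mathbf h_k^T.$$
The triple is recovered from this pair by
$$2\mathbf X_1=\Re(\mathbf M+\mathbf S),\qquad2\mathbf X_2=\Re(\mathbf M-\mathbf S),\qquad2\mathbf X_3=\Im(\mathbf S-\mathbf M).\tag{10}$$
By Step 1, the map $\mathbf l\mapsto(\mathbf M,\mathbf S)$ is therefore injective. Since (8) is a bijection, this is U1.

Now let $\mathbf f=\mathbf x+i\mathbf y$ be as in U2. By (8), some $\mathbf l$ gives $\mathbf M=\mathbf f\mathbf f^H$ and $\mathbf S=\mathbf f\mathbf f^T$. Then (10) yields $(\mathbf X_1,\mathbf X_2,\mathbf X_3)=(\mathbf x\mathbf x^T,\mathbf y\mathbf y^T,\mathbf x\mathbf y^T)$, so both matrices in Step 3 have rank at most one. Hence $\mathbf f\mathbf f^H=c(\mathbf l_k)\mathbf h_k\mathbf h_k^H$ for a single $k$. This proves U2, and Theorem 2 applies. □

### C. Explicit conditions

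The next condition is Kruskal's [12], specialized to a third factor of full column rank. We include the standard argument by Sylvester's rank inequality.

**Corollary 2:** *Suppose that $\operatorname{rank}(\mathbf G)=3K$ and that every $\kappa$ columns of $\mathbf H$ are linearly independent, where $\kappa\le K\le2\kappa-2$. Then $\mathbf A$ is essentially unique.*

*Proof:* A combination of the $\mathbf h_k\mathbf h_k^H$ with exactly $m$ nonzero coefficients has the form $\mathbf H_0\mathbf D\mathbf H_0^H$. Here $\mathbf H_0$ consists of $m$ columns of $\mathbf H$, and $\mathbf D$ is diagonal and nonsingular. Sylvester's inequality gives
$$\operatorname{rank}(\mathbf H_0\mathbf D\mathbf H_0^H)\ge2\operatorname{rank}(\mathbf H_0)-m\ge2\min(m,\kappa)-m,\tag{11}$$
and the same holds with $\mathbf H_0^T$ in place of $\mathbf H_0^H$. The bound equals $1$ for $m=1$ and is at least $2$ for $2\le m\le K$. This proves U1 and U2. □

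If $K\geq 2$ and $\operatorname{rank}(\mathbf A)=2K$, then $\mathbf H=\mathbf A(\mathbf I_K\otimes[1,i]^T)$ has rank $K$. Taking $\kappa=K$ proves the claim stated without proof in [4, Remark 2].

For almost every $\mathbf H$, any $\min(N,K)$ columns are independent. When $\operatorname{rank}(\mathbf G)=3K$, Corollary 2 thus applies to almost every $\mathbf H$ with $2\le K\le2N-2$. This range contains all eight pairs $(N,K)$ listed in [4, Section V], as well as the open pairs $(3,4)$ and $(4,6)$. The remaining open pair, $(3,5)$, also lies beyond the generic bound $K\le(N-1)^2$ of [10]. We settle it by using both families in (9).

**Corollary 3:** *Let $(N,K)=(3,5)$. For almost every $\mathbf H$, and every $\mathbf G$ of rank $15$, the matrix $\mathbf A$ is essentially unique.*

*Proof:* The argument is given in Appendix I.

## V. Conclusion

The uniqueness theorem of [4] follows from identity (6), which also exhibits the mixing vector, up to scale, as any nonzero column of some $\mathbf M_r$. For several sources and a derivative factor of full column rank, identities (6) and (7) yield the checking procedure of [4] without its second step. They also give uniqueness for almost every mixing matrix of the three sizes left open there. The conditions for several sources are sufficient only, and all results concern the exact model (4).

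## Appendix I

*Proof of Corollary 3:* We use two conditions on $\mathbf H$:

- (a) every three columns are linearly independent;
- (b) the only $\mathbf Q\in\mathbb C^{3\times3}$ with $\mathbf Q\mathbf h_k^*\in\mathbb C\mathbf h_k$ for $k=1,\dots,5$ is $\mathbf Q=\mathbf 0$.

Both hold for almost every $\mathbf H$. This is clear for (a). For (b), the cross-product equations $\mathbf h_k\times\mathbf Q\mathbf h_k^*=\mathbf 0$ form a linear system in the nine entries of $\mathbf Q$, with coefficients polynomial in the entries of $\mathbf A$. Take as columns the three coordinate vectors, $(1,1,1)^T$ and $(1,i,0)^T$. The first three force $\mathbf Q$ to be diagonal, the fourth forces it to be scalar, and the fifth forces it to vanish. Some $9\times9$ minor of the system is therefore a nonzero polynomial, and (b) holds outside its zero set.

Assume (a) and (b). For $\kappa=3$ and $m=1,\dots,5$, the bound (11) takes the values $1,2,3,2,1$. All are positive, which gives U1. To check U2, let $\mathbf f\ne\mathbf 0$ satisfy
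$$\mathbf f\mathbf f^H=\sum_kc_k\mathbf h_k\mathbf h_k^H,\qquad\mathbf f\mathbf f^T=\sum_kd_k\mathbf h_k\mathbf h_k^T.$$
By (11), either exactly one $c_k$ is nonzero, in which case $\mathbf f\in\mathbb C\mathbf h_k$, or all five are nonzero.

We exclude the second case by the kernel argument familiar from Gale duality [13]. Put
$$\mathbf Z=[\mathbf H,\mathbf f],\qquad\boldsymbol\Gamma=\operatorname{diag}(c_1,\dots,c_5,-1),\qquad\boldsymbol\Delta=\operatorname{diag}(d_1,\dots,d_5,-1),$$
so that $\mathbf Z\boldsymbol\Gamma\mathbf Z^H=\mathbf Z\boldsymbol\Delta\mathbf Z^T=\mathbf 0$. The $3\times6$ matrix $\mathbf Z$ has rank 3 and $\boldsymbol\Gamma$ is nonsingular, so the columns of $\boldsymbol\Gamma\mathbf Z^H$ form a basis of $\ker\mathbf Z$. Consequently $\boldsymbol\Delta\mathbf Z^T=\boldsymbol\Gamma\mathbf Z^H\mathbf Q^T$ for some $\mathbf Q\in\mathbb C^{3\times3}$.

The first five rows of this equation give $\mathbf Q\mathbf h_k^*=(d_k/c_k)\mathbf h_k$, so $\mathbf Q=\mathbf 0$ by (b). The sixth gives $\mathbf f=\mathbf Q\mathbf f^*=\mathbf 0$, a contradiction. Thus U2 holds, and Theorem 2 applies. □
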